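# Optimal classification of non-stationary time series whose breaks are not aligned

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a time series can be classified when the members of a group pass through the same sequence of wavelet spectra, but change regime at different, unobserved times. The series are Gaussian locally stationary wavelet processes of length $T$ which perturb white noise at finitely many scales. The regimes of each group are drawn independently from a common bounded distribution, and are known to the classifier wholly or in non-vanishing part. Each record has $B=o(T)$ breaks, placed uniformly at random, and errors are averaged over regimes and breaks.

Let $\Delta$ be a normalized squared distance between the spectra of two groups, and put $\kappa=\Delta^2/B$. If $B\to\infty$, a fixed number of groups can be classified consistently if and only if $\kappa\to\infty$. For faint regimes, $\Delta=o(B)$, we obtain sharp asymptotics. If $\kappa$ converges, the Bayes error converges to a functional of the Kardar–Parisi–Zhang equation. If $\kappa\to\infty$, it equals $\exp\{-(1+o(1))\kappa/32\}$. Moreover, $e^{r\kappa}$ groups can then be told apart if $r<1/12$ but not if $r>1/12$, and we find the exact error exponent for every $r\le1/12$. In the same setting, every two-group rule that is quadratic in the data has error at least $\exp(-C\sqrt\kappa)$.

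**Keywords:** Discrimination, locally stationary wavelet processes, time warping, error exponent, stochastic heat equation.

## 1 Introduction

Two recordings of the same kind of event seldom keep the same time. Seismic phases arrive with varying delays, and the sounds of a spoken word have varying lengths. What the members of a group share is a succession of spectral regimes. The dates at which one regime gives way to the next belong to the individual record.

Fryzlewicz and Ombao (2009) classify locally stationary wavelet (LSW) processes with piecewise constant spectra by comparing the empirical wavelet spectrum with that of each group. They prove a polynomial bound on the error when the group spectra are known and all records of a group break at the same dates. We ask what any classifier can achieve when every record has its own dates.

Our contributions concern the random-regime model of Section 2, with $B=o(T)$ breaks and squared spectral distance $\Delta$. With common dates, the natural measure of separation is $\Delta$. We show that without them it is $\kappa=\Delta^2/B$. When $\Delta=o(B)$, so that single regimes are too faint to be recognized, we find the limiting Bayes error, its exact exponential rate, and the exponential growth rate of the number of distinguishable groups. A nonlinear function of the smoothed wavelet periodogram comes arbitrarily close to the optimal exponent. Quadratic rules, which include that of Fryzlewicz and Ombao with any smoothing and any discriminating set, have an exponent of order at most $\sqrt\kappa$.

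In applications, misalignment is usually handled by dynamic time warping [Sakoe and Chiba (1978)]. The consistency theory for locally stationary series mostly assumes one time-varying structure per group: see Sakiyama and Taniguchi (2004), Huang, Ombao and Stoffer (2004) and, recently, Qian, Ding and Li (2025). Chandler and Polonik (2006) avoid alignment by using shape features of the variance function. These works do not determine the smallest error attainable under unknown warping.

The closest ideas come from statistical physics and information theory. Hwa and Lässig (1996) related sequence alignment to directed polymers by physical arguments. Kim and Lamacraft (2024) studied, numerically and heuristically, a walk planted in independent space-time noise. In alignment problems the noise is instead a product of a function of time and a function of position. Jeong and Pernice (2026) use a polymer of this kind to bound rates for the deletion channel. McBain and Viterbo (2026) decompose the information rate of a channel with geometric durations and point out the analogy with polymers. To our knowledge, the threshold and exponents below are new.

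We borrow several tools. Alberts, Khanin and Quastel (2014a) obtained the stochastic heat equation as a limit of polymers in weak independent noise. Our $L^2$ argument follows the pattern of small subgraph conditioning [Janson (1995)]. Coarse-graining with fractional moments is a polymer technique [Lacoin (2010), Nakashima (2019)]. Our bounds for many groups start from inequalities of Gallager (1965) and Arimoto (1973). The numerical constants rest on the moment asymptotics of Das and Tsai (2021).

Section 2 sets out the model. Section 3 describes the classifier and states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 The LSW model with unaligned breaks

### 2.1 Definition

Let $\psi_j$, $j=-1,-2,\ldots$, be the discrete non-decimated vectors of a compactly supported orthonormal wavelet. A Gaussian LSW process [Nason, von Sachs and Kroisandt (2000)] has the form
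$$X_t=\sum_{j\le-1}\sum_{k\in\mathbb Z}S_j(k/T)^{1/2}\psi_{j,t-k}\,\xi_{j,k},\qquad t=0,\ldots,T,$$
with independent standard normal $\xi_{j,k}$. The spectrum $S_j\equiv2^j$ gives standard white noise. Fix $J$, and let $\psi_{-1},\ldots,\psi_{-J}$ be supported in $\{0,\ldots,\ell\}$.

**Definition 2.1.** *There are $G\ge2$ equally likely groups $\Pi_1,\ldots,\Pi_G$.*

- *Group $g$ has regimes $\theta^{(g)}_a\in\mathbb R^J$, $a\in\mathbb Z$, about which the classifier receives information $\eta_a^{(g)}$. The pairs $(\theta_a^{(g)},\eta_a^{(g)})$ are i.i.d. over $a$ and $g$, with $E\theta_a=0$ and $|\theta_a|\le C_0$.*
- *The record has an independent, unobserved clock $0=b_0\le\cdots\le b_T=B$, where $B\ge1$. The clock increases by one at each point of a uniformly chosen $B$-element subset of $\{1,\ldots,T\}$.*
- *A record from $\Pi_g$ has spectrum*
$$S_j(k/T)=2^j+\epsilon\,\theta^{(g)}_{b_k,j}\,\mathbb I(j\ge-J,\ 0\le k\le T-\ell),\qquad 0<\epsilon C_0\le2^{-J-1}.$$

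Taking $\eta_a=\theta_a$ gives known spectra, as in the theorem of Fryzlewicz and Ombao. Alternatively, $\eta_a$ may consist of training excerpts from regime $a$. The quantities $B$, $G$, $\epsilon$ and the law of $(\theta_a,\eta_a)$ are known and may depend on $T$. The wavelet, $J$ and $C_0$ are fixed.

Let $A$ be the usual $J\times J$ inner product matrix, $A_{ij}=\sum_u\Psi_i(u)\Psi_j(u)$, where $\Psi_j(u)=\sum_t\psi_{j,t}\psi_{j,t+u}$. Put $\vartheta_a=E(\theta_a\mid\eta_a)$ and $\Gamma=\operatorname{Cov}(\vartheta_a)$.

**Assumption 2.1.** $\operatorname{tr}(A\Gamma)=2$.

This fixes the scale of $\epsilon$. Since $C_0$ is fixed, it also requires $\eta_a$ to explain a non-vanishing share of the variation of $\theta_a$. Define
$$\Delta=\epsilon^2T,\qquad \kappa=\Delta^2/B .$$
For two known spectra run on a common clock, the expectation of $\sum_k(S^{(1)}-S^{(2)})^\top A\,(S^{(1)}-S^{(2)})$ is asymptotic to $4\Delta$. The ratio $\Delta/B$ therefore measures the signal in one regime.

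**Assumption 2.2.** $B=o(T)$ and $\Delta=o(B)$.

Let $R(\eta)$ be the smallest misclassification probability given $\eta^{(1)},\ldots,\eta^{(G)}$. The Bayes error is $R=E\,R(\eta)$.

### 2.2 Smoothed periodogram contrasts

Put $\lambda=B/T$, $m=B/\Delta$ and $n=m^2/\lambda$. In $n$ time steps the clock strays from its mean by about $m$ regimes. We have
$$\epsilon^2=\lambda/m,\qquad \epsilon^2n=m,\qquad T=\kappa n,\qquad B=\kappa m^2,\qquad \epsilon^4T=\lambda\kappa. \tag{2.1}$$
Assumption 2.2 says that $\lambda\to0$ and $m\to\infty$.

Let $I_k^{(j)}=(\sum_tX_t\psi_{j,t-k})^2$ be the wavelet periodogram. For a continuous, compactly supported $\varphi:(0,\tau)\times\mathbb R\to\mathbb R^d$, define
$$U^{(g)}_{k_0,c}=\frac{\epsilon}{2m}\sum_{k,a}\varphi\Big(\frac kn,\frac{a-\lambda k}{m}\Big)\sum_{j=-J}^{-1}\vartheta^{(g)}_{c+a,j}\,\big(I^{(j)}_{k_0+k}-1\big). \tag{2.2}$$
This correlates the periodogram after time $k_0$ with a smoothed version of the group spectrum after regime $c$. We write $U^{(g)}=U^{(g)}_{0,0}$.

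### 2.3 The stochastic heat equation

Let $\zeta$ be space-time white noise, and let $\varrho_s$ be the $N(0,s)$ density. Let $\mathcal Z(s,x;s',y)$ solve $\partial_{s'}\mathcal Z=\frac12\partial_y^2\mathcal Z+\zeta\mathcal Z$, starting from a unit mass at $x$ at time $s$. Its logarithm is the Hopf–Cole solution of the Kardar–Parisi–Zhang equation. Put
$$\mathcal Z_\tau=\mathcal Z(0,0;\tau,0)/\varrho_\tau(0),\qquad \mathcal Z_0=1.$$

We use the following facts from Alberts, Khanin and Quastel (2014b, Section 3.2 and Theorem 3.1). The field is strictly positive, is independent over disjoint time intervals, and satisfies the Chapman–Kolmogorov equation. The ratio $\mathcal Z(s,x;s+\tau,y)/\varrho_\tau(y-x)$ has mean one and the law of $\mathcal Z_\tau$. Its Wiener chaos kernels are the finite-dimensional densities of the Brownian bridge from $x$ to $y$.

In particular, if $f_{\mathbf s}$ is the joint density at times $\mathbf s$ of the bridge from $0$ to $0$ on $[0,\tau]$, then
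$$E\mathcal Z_\tau^2=1+\sum_{r\ge1}\int_{0<s_1<\cdots<s_r<\tau}\int_{\mathbb R^r}f_{\mathbf s}(\mathbf x)^2\,d\mathbf x\,d\mathbf s. \tag{2.3}$$
Also, for bounded $F$ and an independent bridge $w$ from $x$ to $y$,
$$E\{\mathcal Z(0,x;\tau,y)F(\zeta(\varphi))\}=\varrho_\tau(y-x)\,EF\Big(\zeta(\varphi)+\int_0^\tau\varphi(s,w_s)\,ds\Big). \tag{2.4}$$
Indeed, the chaos expansion gives (2.4) for exponential $F$, and Laplace transforms determine measures.

Finally, Theorem 1.2 of Das and Tsai (2021) states, in our normalization, that for every $p>0$, as $\tau\to\infty$,
$$\frac1\tau\log E\mathcal Z_\tau^p\to\frac{p^3-p}{24},\qquad \frac1\tau\log P\big(\mathcal Z_\tau>e^{\tau(3p^2-1)/24}\big)\to-\frac{p^3}{12}. \tag{2.5}$$

## 3 Classification method

The method depends on a number $\tau\ge1$, a function $\varphi$ as in (2.2), and a continuous $F:\mathbb R^d\to[F_-,F_+]\subset(0,\infty)$.

1. Put $N=\lceil(\tau+1)n\rceil$, $K=\lfloor T/N\rfloor-1$ and $\bar m=\lceil m\rceil$. Draw $o_0,\ldots,o_K$ independently and uniformly from $\{0,\ldots,\bar m-1\}$.

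2. Call $c=(c_0,\ldots,c_K)$ a *coarse alignment* if $c_i\in o_i+\bar m\mathbb Z$, $-\bar m<c_0\le0$, and $c_l\ge c_i-\bar m$ for all $l>i$. Give it the weight
$$\omega(c)=\exp\Big\{-\sum_{i<K}\frac{|c_{i+1}-c_i-\lambda N|}{m\sqrt\tau}\Big\}.$$

3. Call block $i$ *active* if $c_{i+1}-c_i\ge(\tau+\frac12)m^2$. Put $F_i^{(g)}(c)=F(U^{(g)}_{iN,c_i})$ for active blocks, and $F_i^{(g)}(c)=F_-$ otherwise.

4. Choose a group which maximizes $\max_c\sigma_g(c)$, where $\sigma_g(c)=\omega(c)\prod_{i<K}F_i^{(g)}(c)$.

### 3.1 Remarks on the methodology

*Resolution.* The method does not locate individual breaks. It follows the clock to within about $m$ regimes, once per block. The random grids make the remaining offsets exactly uniform.

*Choice of $F$.* In the proof, $F(\zeta(\varphi))$ approximates an integral of the field $\mathcal Z$. The choice of $(\tau,\varphi,F)$ does not depend on $T$, the wavelet or the law of the regimes. We prove that a suitable $F$ exists, but give no closed form for it.

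### 3.2 Main results

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $\kappa\to\infty$ and $\kappa^{-1}\log G\to r\in[0,\infty)$.*

*(a) If $r\le1/12$, then $-\kappa^{-1}\log R\to\mathcal E(r)$, where*
$$\mathcal E(r)=\begin{cases}\dfrac1{32}-r,&0\le r\le\dfrac1{96},\\[2mm] \dfrac1{24}+r-\dfrac{(12r)^{2/3}}8,&\dfrac1{96}\le r\le\dfrac1{12}.\end{cases}$$
*This exponent is positive for $r<1/12$. For every $\delta>0$, some choice of $(\tau,\varphi,F)$ gives the above method an error of at most $\exp[-\{\mathcal E(r)-\delta\}\kappa]$ for large $T$.*

*(b) If $r>1/12$, then $R\to1$.*

Thus, for any fixed number of groups,
$$R=\exp\Big\{-(1+o(1))\frac{\Delta^2}{32B}\Big\}.$$
No condition links the speeds at which $\kappa$, $m$ and $1/\lambda$ diverge. The next result describes the transition from guessing to consistency.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, let $G$ be fixed, and let $\kappa\to\tau\in[0,\infty)$. Then*
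$$R(\eta)\to1-\frac1GE\max_{g\le G}\mathcal Z_\tau^{(g)}$$
*in probability and in mean, where the $\mathcal Z_\tau^{(g)}$ are independent copies of $\mathcal Z_\tau$. For $G=2$ the limit is $\frac12\int_0^\infty P(\mathcal Z_\tau>u)^2\,du$.*

The resulting criterion for consistency does not need faint regimes.

**Corollary 3.1.** *Let Assumption 2.1 hold, let $G$ be fixed, and let $B\to\infty$ with $B=o(T)$. Then $R\to0$ if and only if $\Delta/\sqrt B\to\infty$.*

### 3.3 Quadratic rules

Call a two-group rule *quadratic* if it chooses $\Pi_1$ exactly when $X^\top\Omega X>c$, where the symmetric matrix $\Omega$ and the number $c$ are arbitrary functions of $\eta^{(1)},\eta^{(2)}$.

The rule of Fryzlewicz and Ombao is of this form, because the difference of its two squared distances is affine in the periodogram. This remains so under linear smoothing, under rescaling of $X$ to unit sample variance, and under any choice of wavelet, scale weights or discriminating set made from the group information.

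**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, with $G=2$ and $\kappa\ge1$. There is a constant $C$ such that, for large $T$, every quadratic rule has misclassification probability at least $\exp(-C\sqrt\kappa)$.*

## 4 Discussion

In the model studied here, the cost of unknown break dates is described by the single number $\Delta^2/B$. We close with three comments on scope.

1. The proofs use only that $\psi_{-1},\ldots,\psi_{-J}$ are fixed, finitely supported unit vectors. The wavelet and the distribution of the regimes affect the limits only through the normalization of $\Delta$. The white-noise baseline, the independence of the regimes and the uniform law of the breaks are used throughout.

2. Theorem 3.1 concerns the error averaged over the regimes. By Markov's inequality, its upper bound also holds for $R(\eta)$ with probability tending to one. We do not claim the matching lower bound for individual regime sequences.

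3. Assumption 2.1 does not cover learning from a bounded number of training records that are themselves unaligned. That problem remains open, as do the exact exponent when $\Delta$ is comparable to $B$ and the performance of ordinary dynamic time warping.

## Appendix. Proofs

Assumptions 2.1 and 2.2 are in force, except in the proof of Corollary 3.1. Thus $\epsilon\to0$, and we use (2.1) freely. Constants $C$ do not depend on $T$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

### A.1 Gaussian preliminaries

Let $e_{j,k}=(\psi_{j,t-k})_{t=0}^T$. For vectors $v_k\in\mathbb R^J$, put $M[v]=\sum_{k=0}^{T-\ell}\sum_jv_{k,j}e_{j,k}e_{j,k}^\top$. Then
$$\|M[v]\|\le C\max_k|v_k|,\qquad \operatorname{tr}M[v]M[v']=\sum_{k,k'}v_k^\top A(k'-k)v'_{k'}, \tag{A.1}$$
where $A_{ij}(u)=(\sum_t\psi_{i,t}\psi_{j,t-u})^2$. This vanishes for $|u|>\ell$, and $\sum_uA(u)=A$ by Parseval's identity.

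Write $P_M=N(0,I+M)$, with expectation $E_M$, and $L_M=dP_M/dP_0$. Given its regimes and clock, a record has law $P_M$ with $M=M[(\epsilon\theta_{b_k})_k]$. We call such a random matrix a *replica*. It is *linked* to $\eta$ if $\theta$ is drawn from its conditional law given $\eta$, and *free* if $\theta$ is independent of all the $\eta$'s. Distinct replicas are conditionally independent given the $\eta$'s.

With $X$ held fixed, put $Z=E(L_M\mid\eta)$ for a linked replica, and $\bar Z=EL_M$ for a free one. Writing $Z_g$ for $Z$ evaluated at $\eta^{(g)}$, we have
$$R(\eta)=1-G^{-1}E_0\max_gZ_g. \tag{A.2}$$

If $(u_a,u_a')$ are i.i.d. pairs of bounded centred vectors and $H_{aa'}$ are fixed matrices, then
$$\operatorname{Var}\sum_{a,a'}u_a^\top H_{aa'}u'_{a'}\le C\sum_{a,a'}|H_{aa'}|^2, \tag{A.3}$$
because terms with different index sets $\{a,a'\}$ are uncorrelated.

**Lemma A.1.** *Let $M,M'$ be symmetric with operator norms $O(\epsilon)$.*

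*(i) $L_ML_{M'}\,dP_0=\exp\{\frac12\operatorname{tr}MM'+O(\lambda\kappa)\}\,dP_{M''}$, where $\|M''-M-M'\|=O(\epsilon^2)$.*

*(ii) For fixed $q>1$, large $T$ and every event $\mathcal A$,*
$$P_{M'}(\mathcal A)\le P_M(\mathcal A)^{1-1/q}\exp(C_q|M-M'|^2).$$

*Proof.* Multiplying the densities gives $\det(I-MM')^{-1/2}dP_{M''}$, with $I+M''=(I+M')(I-MM')^{-1}(I+M)$. Expanding the log-determinant leaves a remainder $O(\epsilon^4T)$, which proves (i).

Let $\mu_i$ be the eigenvalues of $(I+M)^{-1/2}(M'-M)(I+M)^{-1/2}$. Then
$$E_M(dP_{M'}/dP_M)^q=\prod_i(1+\mu_i)^{(1-q)/2}\{1-(q-1)\mu_i\}^{-1/2}\le\exp\Big(C_q\sum_i\mu_i^2\Big),$$
and Hölder's inequality gives (ii). ∎

### A.2 The clock

The probability that $h$ given positions contain no break is $\pi(h)=\prod_{i<h}\{1-B/(T-i)\}_+$. Hence
$$\pi(h)\le(1-\lambda)^h,\qquad \pi(h+h')\le\pi(h)\pi(h'). \tag{A.4}$$

The durations $D_a=\#\{k:b_k=a\}$, $0\le a\le B$, form a uniform composition of $T+1$. They are exchangeable, so $P(\lambda D_a>x)\le e^{1-x}$ and $E\sum_aD_a^2\le CT/\lambda$. The vector $(D_a-1)$ is Dirichlet-multinomial, and therefore negatively associated [Joag-Dev and Proschan (1983)].

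Let $\chi(x)=\min(x,x^2)$. Since $e^{c\chi(x)}\le1+cx^2e^{cx}$, it follows for fixed $c>0$ and large $T$ that
$$E\exp\Big\{c\sum_a\chi(\epsilon^2D_a)\Big\}\le(1+C/m^2)^{B+1}\le e^{C\kappa}. \tag{A.5}$$

For independent clocks $b,b'$, define
$$\Lambda_h=\epsilon^2\#\{k:|b_k-b'_k|\le h\},\qquad \mu(b)=\frac1n\sum_k\varphi\Big(\frac kn,\frac{b_k-\lambda k}m\Big).$$

**Lemma A.2.** *(i) For fixed $h$ and all $r\ge1$, $E\Lambda_h^r\le r!\,C^r(\epsilon^2+\sqrt{\kappa/r})^r$. In particular, $E\Lambda_h^2\le C\kappa$. If $\kappa$ is bounded, then $\limsup Ee^{c\Lambda_h}<\infty$ for every $c$.*

*(ii) If $\kappa\to\tau\in(0,\infty)$, then $Ee^{\Lambda_0}\to E\mathcal Z_\tau^2$. Also, $\mu(b)$ converges in law to $\int_0^\tau\varphi(s,w_s)\,ds$, where $w$ is the bridge from $0$ to $0$.*

*Proof.* Let $q_d$ be the Binomial$(d,\lambda)$ mass function. It satisfies $\max q_d\le C(1+\lambda d)^{-1/2}$ and $q_T(B)\ge1/(C\sqrt B)$. Let $k_1\le\cdots\le k_r$ divide $[0,T]$ into gaps $d_0,\ldots,d_r$. With $a_0=0$ and $a_{r+1}=B$,
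$$P(b_{\mathbf k}=\mathbf a)=\frac{\prod_{i=0}^rq_{d_i}(a_{i+1}-a_i)}{q_T(B)}\le C^{r}\sqrt B\prod_{i=0}^r(1+\lambda d_i)^{-1/2}. \tag{A.6}$$
The largest gap is at least $T/(r+1)$, so its factor cancels $\sqrt B$ up to $\sqrt{r+1}$. The other $r$ gaps total at most $T$. Summing the product of their factors therefore gives at most
$$e^r\Big\{\sum_{d\ge0}e^{-rd/T}(1+\lambda d)^{-1/2}\Big\}^r\le e^r\big\{1+\sqrt{\pi T/(r\lambda)}\big\}^r.$$
Conditioning on $b'$ now proves (i), since $\epsilon^2\sqrt{T/\lambda}=\sqrt\kappa\ge\epsilon^2$.

For (ii), put $s_i=k_i/n$ and $x_i=(a_i-\lambda k_i)/m$. If all gaps exceed $\delta n$, the binomial local limit theorem and the identity in (A.6) give $m^rP(b_{\mathbf k}=\mathbf a)=f_{\mathbf s}(\mathbf x)+o(1)$ uniformly. So the rescaled clock converges to $w$ in finite-dimensional distributions. All moments of the bounded vector $\mu(b)$ therefore converge to those of the stated limit.

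For the same tuples,
$$m^rP(b_{\mathbf k}=b'_{\mathbf k})=m^r\sum_{\mathbf a}P(b_{\mathbf k}=\mathbf a)^2=\int f_{\mathbf s}^2+o(1).$$
By (A.6), tuples with a gap of at most $\delta n$ contribute at most $C_r(\epsilon^2+\sqrt\delta)$ to $E\Lambda_0^r$. As $\epsilon^2=m/n$, the quantity $E\Lambda_0^r/r!$ converges to the $r$th term of (2.3). Part (i) permits summation over $r$. ∎

### A.3 Two replicas

Let $M,M'$ be replicas, each either free or linked to the same $\eta$. Put $\iota=1$ if both are linked and $\iota=0$ otherwise. Let $Q=\frac12\operatorname{tr}MM'$.

**Lemma A.3.** *(i) $EQ^2\le C\kappa$.*

*(ii) If $\kappa$ is bounded, then $\limsup Ee^{2Q}<\infty$.*

*(iii) If $\kappa$ is bounded, there is a bounded deterministic sequence $\nu$, the same for linked and free replicas, such that*
$$\log E(e^Q\mid b,b')=\iota\Lambda_0+\nu/2+o_P(1).$$

*Proof.* By (A.1),
$$Q=\sum_{a,a'}\theta_a^\top H_{aa'}\theta'_{a'},\qquad H_{aa'}=\frac{\epsilon^2}2\sum_{k,k'}\mathbb I(b_k=a,\,b'_{k'}=a')A(k'-k).$$
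The pairs $(\theta_a,\theta_a')$ are i.i.d., with $E\theta'_a\theta_a^\top=\iota\Gamma$. Moreover,
$$\sum_{a'}|H_{aa'}|\le C\epsilon^2D_a,\qquad \sum_{|a-a'|\le\ell}|H_{aa'}|\le C\Lambda_{2\ell}. \tag{A.7}$$
Thus (A.3) gives $E(Q^2\mid b,b')\le C\Lambda_{2\ell}^2+C\epsilon^4\sum_aD_a^2$, which proves (i).

For (ii), the diagonal part of $Q$ is at most $C\Lambda_{2\ell}$. The off-diagonal part is four times the average, over a uniformly random index set $\mathcal I$, of the sum over $a\in\mathcal I$ and $a'\notin\mathcal I$. Apply Jensen's inequality to this average. Then integrate over $(\theta_a)_{a\in\mathcal I}$, using $Ee^{x^\top\theta_a}\le e^{C\chi(|x|)}$ and (A.7). This gives
$$E(e^{2Q}\mid b,b')\le\exp\Big\{C\Lambda_{2\ell}+C\sum_a\chi(\epsilon^2D_a)\Big\}.$$
The Cauchy–Schwarz inequality, Lemma A.2 and (A.5) prove (ii).

For (iii), we examine the cumulants of $Q$ given the clocks. Let $D^*$ be the longest duration in either clock. A union bound gives $P(\lambda D^*>m^{1/4})\to0$, so $\epsilon^2D^*=o_P(1)$.

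*Mean.* The conditional mean is
$$\frac{\iota\epsilon^2}2\sum_{k,k'}\mathbb I(b_k=b'_{k'})\operatorname{tr}\{\Gamma A(k'-k)\}.$$
By Assumption 2.1, it differs from $\iota\Lambda_0$ only through $O(1)$ end terms and through those $k$ for which $|b_k-b_k'|\le\ell$ and $b'$ jumps within distance $\ell$ of $k$. Such a jump has probability $O(\lambda)$. Conditioning on $b'$ and using (A.6) with $r=1$ bounds the expected absolute difference by $C(\epsilon^2+\lambda\sqrt\kappa)\to0$.

*Variance.* Let $\Gamma_0=\operatorname{Cov}(\theta_a)$ and
$$V=\sum_{a,a'}\operatorname{tr}(\Gamma_0H_{aa'}\Gamma_0H_{aa'}^\top).$$
The conditional variance differs from $V$ only through diagonal terms and through covariances between the terms $(a,a')$ and $(a',a)$. If $H_{aa'}$ and $H_{a'a}$ are both non-zero, then $|a-a'|\le\ell$, because both clocks have increments in $\{0,1\}$. By (A.7), the difference is at most $C\epsilon^2D^*\Lambda_{2\ell}=o_P(1)$.

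Next, $V$ is a linear combination, with bounded coefficients, of the finitely many sums
$$\epsilon^4\sum_{k,l}\mathbb I(b_k=b_l)\,\mathbb I(b'_{k+u}=b'_{l+u'}),\qquad |u|,|u'|\le\ell .$$
By (A.4), each has mean at most $C\epsilon^4T/\lambda=C\kappa$. Consider two summands whose index pairs $(k,l)$ span intervals of lengths $h$ and $h'$. By (A.4), their covariance is non-positive if the intervals are more than $2\ell$ apart, and is at most $(1-\lambda)^{\max(h,h')}$ otherwise. Hence
$$\operatorname{Var}V\le C\epsilon^8T\sum_{h,h'\ge0}(h+h'+1)(1-\lambda)^{(h+h')/2}\le\frac{C\epsilon^8T}{\lambda^3}=\frac{C\kappa}{m^2}\to0.$$
We take $\nu=EV$.

*Higher cumulants.* We use Theorem 9.1.7 of Féray, Méliot and Nikeghbali (2016). It states that a sum of $N_0$ variables bounded by $a_0$, with a dependency graph of degree less than $D$, has $r$th cumulant at most $2^{r-1}r^{r-2}N_0D^{r-1}a_0^r$ in absolute value.

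Write $Q$ as a sum over $k$. Each term is $O(\epsilon^2)$ and shares a regime index with at most $CD^*$ others. When $\lambda D^*\le m^{1/4}$, the cumulant series therefore converges, and its terms of order three and above total at most
$$CT\epsilon^6(D^*)^2=C\kappa(\lambda D^*)^2/m\to0.\qquad∎$$

### A.4 The likelihood ratio, and proof of Theorem 3.2

**Lemma A.4.** *Suppose that $\kappa$ has a finite limit, at least $\tau$. Take finitely many independent copies $\eta^{(g)}$. Let $M^\circ$ be a sum of at most two replicas and a symmetric matrix of operator norm $O(\epsilon^2)$. One replica may be linked to $\eta^{(1)}$, with clock $b$, and any other is free. Put $\mu=\mu(b)$ if there is a linked replica, and $\mu=0$ otherwise.*

*Then the law of $(U^{(1)}-\mu,U^{(2)},\ldots)$ under $P_{M^\circ}$ converges weakly, in probability, to that of independent copies of $\zeta(\varphi)$. This also holds for clocks with independent Bernoulli$(\lambda)$ increments and any starting value.*

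*Proof.* A coordinate of $U^{(g)}$ equals $\frac12(X^\top M_i^gX-\operatorname{tr}M_i^g)$, where $M_i^g=M[v]$ with
$$v_k=\frac\epsilon m\sum_a\varphi_i\Big(\frac kn,\frac{a-\lambda k}m\Big)\vartheta_a^{(g)}.$$
In particular, $\|M_i^g\|=O(\epsilon)$.

The quantity $\frac12\operatorname{tr}M_i^gM_{i'}^{g'}$ has the form in (A.3). Each regime index occurs for $O(m/\lambda)$ values of $k$, so $|H_{aa'}|\le C/m^2$. Also, $\sum|H_{aa'}|\le C\epsilon^2T\le Cm$. The variance is thus $O(1/m)$. The mean is zero if $g\ne g'$. If $g=g'$, it is a Riemann sum converging to $\int\varphi_i\varphi_{i'}$, by Assumption 2.1 and $\epsilon^2/m^2=1/(nm)$.

For a replica $M$ with a given clock, $\frac12\operatorname{tr}M_i^gM$ also has the form in (A.3). Now $|H_{aa'}|\le C\epsilon^2D_{a'}/m$ and $\sum_a|H_{aa'}|\le C\epsilon^2D_{a'}$. Both kinds of clock satisfy $E\sum D_a^2\le CT/\lambda$, so the expected conditional variance is $O(1/m)$. The conditional mean is $\mu_i(b)+o(1)$ if $M$ is linked to $\eta^{(g)}$, and zero otherwise.

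The remaining part of $M^\circ$ contributes at most $C|M_i^g|\epsilon^2\sqrt T=O_P(\sqrt\lambda)$ to the mean of the contrast.

Finally, write $X=(I+M^\circ)^{1/2}z$ with $z$ standard normal. Any linear combination of the centred contrasts is a centred quadratic form in $z$. Its matrix has operator norm $O(\epsilon)$, and its variance converges in probability to the required value. Diagonalization and Lyapunov's theorem finish the proof. ∎

The next proposition is the central step. It shows that, apart from the factor $\bar Z$ common to all groups, the likelihood is approximated by a function of finitely many contrasts.

**Proposition A.1.** *If $\kappa\to\tau\in(0,\infty)$ and $F$ is bounded and continuous, then*
$$E\,E_0\{Z-\bar ZF(U)\}^2=e^{\nu/2}\,E\{\mathcal Z_\tau-F(\zeta(\varphi))\}^2+o(1).$$
*The upper limit of the left side can be made arbitrarily small by the choice of $\varphi$ and $F$.*

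*Proof.* Expand the square and apply Lemma A.1(i). Up to $o(1)$, the expectations of $Z^2$, $Z\bar ZF(U)$ and $\bar Z^2F(U)^2$ are
$$Ee^Q,\qquad E\{e^QE_{M''}F(U)\},\qquad E\{e^QE_{M''}F(U)^2\},$$
with two, one and no linked replicas respectively. In each case $e^Q$ is uniformly integrable, by Lemma A.3(ii).

By Lemmas A.3(iii) and A.2, the first equals $e^{\nu/2}E\mathcal Z_\tau^2+o(1)$.

In the second, Lemma A.4 lets us replace $E_{M''}F(U)$ by $\tilde F(\mu(b))$, where $\tilde F(x)=EF(\zeta(\varphi)+x)$. Conditioning on the clocks then gives $e^{\nu/2}E\tilde F(\mu(b))+o(1)$. By Lemma A.2(ii) and (2.4), this equals $e^{\nu/2}E\{\mathcal Z_\tau F(\zeta(\varphi))\}+o(1)$.

The third equals $e^{\nu/2}EF(\zeta(\varphi))^2+o(1)$ in the same way.

The last assertion holds because $\nu$ is bounded and the variables $F(\zeta(\varphi))$ are dense in the $L^2$ space of the noise on $(0,\tau)\times\mathbb R$. ∎

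*Proof of Theorem 3.2.* If $\tau=0$, Lemmas A.1 and A.3(i)–(ii) give $E\,E_0(Z-1)^2=Ee^Q-1+o(1)\to0$. The claim then follows from (A.2).

Let $\tau>0$ and put $d\bar P=\bar Z\,dP_0$. Then
$$\Big|E_0\max_gZ_g-\bar E\max_gF(U^{(g)})\Big|\le\sum_gE_0|Z_g-\bar ZF(U^{(g)})|.$$
Lemma A.4, with one free replica, shows that $\bar E\max_gF(U^{(g)})\to E\max_gF(\zeta^{(g)}(\varphi))$ in probability. Let $F(\zeta(\varphi))$ approach $\mathcal Z_\tau$ in $L^2$, and use Proposition A.1 and (A.2). For $G=2$, the limit equals $\frac12E\min(\mathcal Z^{(1)}_\tau,\mathcal Z_\tau^{(2)})$, which is the stated integral. ∎

We record two further consequences. Here $E_\eta$ integrates over $\eta$ with $X$ fixed.

**Lemma A.5.** *Let $\kappa\to\tau\in(0,\infty)$.*

*(i) For bounded Lipschitz $f$, $E_\eta f(Z/\bar Z)\to Ef(\mathcal Z_\tau)$ in $\bar P$-probability.*

*(ii) For $1<p\le2$, $\limsup E_0(E_\eta Z^p)^{1/p}\le(E\mathcal Z_\tau^p)^{1/p}$.*

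*Proof.* Lemma A.4, applied with one and with two copies of $\eta$, gives the first two moments of $E_\eta f(F(U))$ under $\bar P$. It follows that this variable tends to $Ef(F(\zeta(\varphi)))$ in $L^2(\bar P)$. Since $\bar EE_\eta|Z/\bar Z-F(U)|=E\,E_0|Z-\bar ZF(U)|$, Proposition A.1 gives (i).

By the inequalities of Minkowski and Jensen,
$$E_0(E_\eta Z^p)^{1/p}\le[E\,E_0\{Z-\bar ZF(U)\}^2]^{1/2}+(\bar EE_\eta|F(U)|^p)^{1/p}.$$
The same approximation gives (ii). ∎

### A.5 Proof of Theorem 3.1: upper bound

The case $r=1/12$ is trivial. For $r<1/12$, put $p=\max\{\frac12,(12r)^{1/3}\}$ and $\alpha=1/p-1\in(0,1]$. In this subsection $C$ does not depend on $\tau$, $\varphi$ or $F$.

*Step 1: choice of $F$.* Define
$$\mathcal Y=\int_0^1\!\!\int_{\mathbb R}\mathcal Z(0,x;\tau,y)e^{|y|/\sqrt\tau}\,dy\,dx,\qquad \mathcal Y_j=\int_0^1\!\!\int_j^{j+1}\mathcal Z(0,x;\tau,y)\,dy\,dx .$$
By the Chapman–Kolmogorov equation,
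$$\mathcal Z(-1,0;\tau+1,j)\ge\int_0^1\!\!\int_j^{j+1}\mathcal Z(-1,0;0,x)\,\mathcal Z(0,x;\tau,y)\,\mathcal Z(\tau,y;\tau+1,j)\,dy\,dx .$$
Raise this to the power $p<1$, and apply Jensen's inequality with the density $\mathcal Z(0,x;\tau,y)/\mathcal Y_j$. The three factors are independent, and each outer one has $p$th moment at least $\varrho_1(1)^pE\mathcal Z_1^p$. Hence $E\mathcal Y_j^p\le C\varrho_{\tau+2}(j)^pE\mathcal Z_{\tau+2}^p$. Subadditivity of $x^p$ now gives
$$E\mathcal Y^p\le\sum_je^{(|j|+1)/\sqrt\tau}E\mathcal Y_j^p\le C\sqrt\tau\,E\mathcal Z_{\tau+2}^p. \tag{A.8}$$

We choose $\varphi$ and $F$ so that $\mathcal F=F(\zeta(\varphi))$ satisfies
$$(E\mathcal F^p)^\alpha\,E(\mathcal Y\mathcal F^{p-1})\le2(E\mathcal Y^p)^{1/p}. \tag{A.9}$$
To see that this is possible, first take for $\mathcal F$ the variable $\mathcal Y$ truncated to $[\delta,1/\delta]$. As $\delta\to0$, the left side tends to $(E\mathcal Y^p)^{1/p}$ by dominated convergence. Then approximate the truncated variable in probability by variables $F(\zeta(\varphi))$ with values in $[\delta,1/\delta]$.

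*Step 2: a clock with independent increments.* The law of the data used by the method depends only on the first $KN$ increments of the clock. Their density relative to independent Bernoulli$(\lambda)$ increments is $q_{T-KN}(B-b_{KN})/q_T(B)$. Since $T-KN\ge n$, this is at most $C\sqrt\kappa$. At the cost of this factor, we take the increments to be independent.

Let the true group be $\Pi_1$. Let $c_i^*$ be the largest point of $o_i+\bar m\mathbb Z$ not exceeding $b_{iN}$. Then $c^*$ is a coarse alignment. The offsets $b_{iN}-c_i^*$ are i.i.d. uniform on $\{0,\ldots,\bar m-1\}$ and independent of the clock.

*Step 3: the wrong groups.* The indicator of an error is at most
$$\Big\{\sum_{g\ne1}\sum_c\sigma_g(c)^p\Big\}^\alpha\sigma_1(c^*)^{p-1}.$$
Put $h_i=E_{\eta^{(2)}}F(U^{(2)}_{iN,c})^p$. This does not depend on the integer $c$, because the regimes are i.i.d., and it is at least $F_-^p$.

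For large $T$, the contrast $U_{iN,c_i}$ involves only regimes in $[c_i-m^2/8,\ c_i+(\tau+\frac18)m^2]$. These windows are disjoint for distinct active blocks of a coarse alignment. Therefore $E_{\eta^{(g)}}\sigma_g(c)^p\le\omega(c)^p\prod_ih_i$ for $g\ne1$. Also, $\sum_c\omega(c)^p\le(C\sqrt\tau)^K$.

Put $\beta_i=(b_{(i+1)N}-b_{iN}-\lambda N)/m$, so that $\omega(c^*)^{p-1}\le\prod_i\exp(2+|\beta_i|/\sqrt\tau)$. By Jensen's inequality, the error of the method is at most
$$C\sqrt\kappa\,G^\alpha(C\sqrt\tau)^K\,E\prod_{i<K}Y_i,\qquad Y_i=h_i^\alpha\,F_i^{(1)}(c^*)^{p-1}e^{|\beta_i|/\sqrt\tau}. \tag{A.10}$$

*Step 4: the true group.* Call block $i$ *regular* if
$$b_{iN+\lceil\tau n\rceil}-b_{iN}\le(\tau+\tfrac14)m^2\quad\text{and}\quad b_{(i+1)N}-b_{iN}\ge(\tau+\tfrac34)m^2.$$
By Chebyshev's inequality, this has probability tending to one. For large $T$, regular blocks are active for $c^*$.

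Condition on the clock and the grids. Since $\varphi$ has compact support, $Y_i$ involves only observations with times in $[iN+\ell,\ iN+\tau n]$. Given the regimes, these stretches of data are independent, because the covariance matrix is banded.

For a regular block, every regime that enters $Y_i$, directly or through the law of its data, lies in $[b_{iN}-m^2/4,\ b_{iN}+(\tau+\frac14)m^2]$. These intervals are disjoint for distinct regular blocks. The corresponding $Y_i$ are therefore conditionally independent.

Let $y_i$ be the conditional mean of $Y_i$ if block $i$ is regular. Otherwise let $y_i$ be its upper bound $(F_+/F_-)e^{|\beta_i|}$. Each $y_i$ is the same function of the offset and the clock increments of block $i$. So the $y_i$ are i.i.d., and $E\prod Y_i\le(Ey_0)^K$.

The variables $\beta_i$ have bounded exponential moments of every fixed order, so irregular blocks contribute $o(1)$ to $Ey_0$. Now apply Lemma A.4 to a single block, with the clock started at its offset. Using one and two unlinked copies of $\eta$ shows that $h_0\to E\mathcal F^p$ in probability. By Donsker's theorem, the rescaled clock converges to $x+w$, where $x$ is uniform on $[0,1]$ and $w$ is an independent Brownian motion. Consequently,
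$$\lim Ey_0=(E\mathcal F^p)^\alpha\,E\Big\{F\Big(\zeta(\varphi)+\int_0^\tau\varphi(s,x+w_s)\,ds\Big)^{p-1}e^{|w_{\tau+1}|/\sqrt\tau}\Big\}.$$
Since $|w_{\tau+1}|\le|x+w_\tau|+1+|w_{\tau+1}-w_\tau|$, formula (2.4) bounds this by $C(E\mathcal F^p)^\alpha E(\mathcal Y\mathcal F^{p-1})$.

Combining (A.8)–(A.10), the error for large $T$ is at most
$$C\sqrt\kappa\,G^\alpha\{C\tau^{3/2}(E\mathcal Z_{\tau+2}^p)^{1/p}\}^K,\qquad K\sim\kappa/(\tau+1).$$
Take logarithms, divide by $\kappa$, and let $T\to\infty$ and then $\tau\to\infty$. By (2.5), the resulting bound is $\alpha r-(1-p^2)/24=-\mathcal E(r)$. ∎

### A.6 Proof of Theorem 3.1: lower bounds

*Step 1: reduction to independent blocks.* Fix $\tau$, and now put $K=\lfloor\kappa/\tau\rfloor$. Divide the $B+1$ regimes into $K$ consecutive blocks whose sizes differ by at most one. Each size is then asymptotic to $\tau m^2$. Reveal to the classifier the time at which each block begins. This cannot increase the Bayes error. Given these times, the clocks within the blocks are independent and uniform.

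The length of a block has mean asymptotic to $\tau n$. By negative association, its variance is at most $Cn^2/m^2$. Call the block *atypical* if its length differs from its mean by more than $nm^{-1/4}$. By Chebyshev's inequality, this event has probability $O(m^{-3/2})$, and the expected length on this event is $O(nm^{-3/2})$.

Markov's inequality and $\epsilon^2n=m$ give the following, with probability tending to one: both the number of atypical blocks and $\epsilon^2$ times their total length are at most $Km^{-1/4}$. Fix revealed times with this property. All bounds below are uniform in them.

Form a modified model by deleting the perturbation of the spectrum in atypical blocks and at the last $\ell$ locations of every block. By (A.1), its matrix $\tilde M$ satisfies
$$|M-\tilde M|^2\le CK(\epsilon^2+m^{-1/4})=o(\kappa).$$
Apply Lemma A.1(ii) conditionally on everything but $X$, and then use Jensen's inequality. For every event $\mathcal A$ and fixed $q>1$, this gives
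$$\tilde P(\mathcal A)\le P(\mathcal A)^{1-1/q}e^{o(\kappa)},\qquad P(\mathcal A)\le\tilde P(\mathcal A)^{1-1/q}e^{o(\kappa)}. \tag{A.11}$$

In the modified model, the likelihood of group $g$ is a product $\prod_iZ_{i,g}$ over the $K'\sim K$ typical blocks. Different factors involve disjoint observations and disjoint regimes. Every sequence of typical blocks is an instance of Definition 2.1 which satisfies both assumptions, and whose own value of $\kappa$ tends to $\tau$. Lemma A.5 therefore holds uniformly over typical blocks.

*Step 2: the case $r\le1/12$.* Put
$$p=\max\{\tfrac12,(12r)^{1/3}\},\qquad y=(3p^2-1)/24,\qquad \varpi=P(\mathcal Z_\tau>e^{y\tau}).$$
Let $W_g=\prod_i(Z_{i,g}/\bar Z_i)$ and $d\bar P=\prod_i\bar Z_i\,dP_0$. The Bayes error of the modified model is
$$\tilde R=G^{-1}\bar EE_\eta\Big(\sum_gW_g-\max_gW_g\Big).$$

The blocks are independent under $\bar P$. By Lemma A.5(i), for large $T$ there is a set of data, of $\bar P$-probability at least $2^{-K}$, on which
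$$P_\eta(Z_{i,g}/\bar Z_i>e^{y\tau})\ge\varpi/2\quad\text{for every typical }i.$$
For such data, the $W_g$ are independent, and each exceeds $e^{y\tau K'}$ with probability at least $(\varpi/2)^K$. Splitting the groups into two nearly equal sets shows that at least two of them do so with probability at least $C^{-1}\min\{1,G(\varpi/2)^K\}^2$. Hence
$$\tilde R\ge C^{-1}2^{-K}G^{-1}e^{y\tau K'}\min\{1,G(\varpi/2)^K\}^2.$$

Apply the first inequality in (A.11) to the error event of any rule. Let $T\to\infty$, then $q\to\infty$, and then $\tau\to\infty$. By (2.5),
$$\liminf\kappa^{-1}\log R\ge-r+\frac{3p^2-1}{24}+2\min\Big(0,\ r-\frac{p^3}{12}\Big)=-\mathcal E(r).$$
For $r\ge1/96$ we have $\mathcal E(r)=(1-p)^2(1+2p)/24$, which is positive when $r<1/12$. This completes the proof of (a).

*Step 3: the case $r>1/12$.* Choose $p\in(1,2]$ with $p(p+1)/24<r$. Bound the maximum over groups by the $\ell^p$ norm, and use Jensen's inequality and Lemma A.5(ii). For large $T$,
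$$1-\tilde R\le G^{1/p-1}\prod_iE_0(E_\eta Z_i^p)^{1/p}\le G^{1/p-1}\{2(E\mathcal Z_\tau^p)^{1/p}\}^K.$$
By (2.5), the exponential rate of the right side on the scale $\kappa$ tends, as $\tau\to\infty$, to
$$\frac{p-1}p\Big\{\frac{p(p+1)}{24}-r\Big\}<0.$$
Fix $\tau$ large enough to make the rate negative. The second inequality in (A.11), applied to the event of correct classification, proves (b). ∎

### A.7 Proofs of Corollary 3.1 and Theorem 3.3

*Proof of Corollary 3.1.* Let $0<u\le1$ and let $z$ be independent white noise. If $X\sim P_M$, then $\sqrt u\,X+\sqrt{1-u}\,z\sim P_{uM}$. So $R$ is non-increasing in $\epsilon$.

If $\kappa\to\infty$, reduce $\epsilon$ so that $\Delta$ becomes $\min(\Delta,B^{3/4})$, and apply Theorem 3.1. Otherwise, $\kappa$ converges to a finite limit along a subsequence, on which $\Delta=O(\sqrt B)=o(B)$. Theorem 3.2 applies, and its limit is positive because $\mathcal Z_\tau>0$. ∎

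*Proof of Theorem 3.3.* Let $M,M'$ be replicas linked to $\eta^{(g)}$, and put $\bar M=E(M\mid\eta^{(g)})$. By Lemma A.3(i) and Markov's inequality, with probability at least $1/2$ we have $E\{(\operatorname{tr}MM')^2\mid\eta^{(g)}\}\le C\kappa$ for both groups. Condition on such $\eta^{(1)},\eta^{(2)}$.

The case $\Omega=0$ is trivial, so normalize $|\Omega|=1$. For either group,
$$|\bar M|^2=E\operatorname{tr}MM'\le C\sqrt\kappa,$$
and, by the Cauchy–Schwarz inequality,
$$E(\operatorname{tr}\Omega M)^2\le|E(M\otimes M)|=\{E(\operatorname{tr}MM')^2\}^{1/2}\le C\sqrt\kappa.$$

Let $z$ be standard normal, and suppose that $P(z^\top\Omega z\le c)\ge1/2$. We bound the error under $\Pi_1$; the opposite case is symmetric, using $\Pi_2$.

The inequality of Carbery and Wright (2001) gives $P\{|f(z)|\le u(Ef(z)^2)^{1/2}\}\le C\sqrt u$ for every non-zero quadratic polynomial $f$, with an absolute constant. As $\operatorname{Var}(z^\top\Omega z)=2$, there is an absolute $\delta>0$ such that $P(z^\top\Omega z\le c-2\delta)\ge1/3$.

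By Cantelli's inequality, $\operatorname{tr}\Omega(M-\bar M)\le\delta$ with probability at least $\delta^2/(\delta^2+C\sqrt\kappa)$. Fix such an $M$, and put $X=(I+M-\bar M)^{1/2}z$. Then $X^\top\Omega X-z^\top\Omega z$ has mean at most $\delta$ and variance $O(\epsilon^2)$. For large $T$, therefore, $P_{M-\bar M}(X^\top\Omega X\le c)\ge1/4$. Lemma A.1(ii) with $q=2$ gives
$$P_M(X^\top\Omega X\le c)\ge\tfrac1{16}\exp(-C|\bar M|^2)\ge\tfrac1{16}\exp(-C\sqrt\kappa).$$
Multiply by the probabilities of the conditioning events. Since $\kappa\ge1$, these factors can be absorbed into $C$. ∎

## References

Alberts, T., Khanin, K. and Quastel, J. (2014a). The intermediate disorder regime for directed polymers in dimension 1+1. *Annals of Probability*, **42**, 1212–1256.

Alberts, T., Khanin, K. and Quastel, J. (2014b). The continuum directed random polymer. *Journal of Statistical Physics*, **154**, 305–326.

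Arimoto, S. (1973). On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, **19**, 357–359.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**, 233–248.

Chandler, G. and Polonik, W. (2006). Discrimination of locally stationary time series based on the excess mass functional. *Journal of the American Statistical Association*, **101**, 240–253.

Das, S. and Tsai, L.-C. (2021). Fractional moments of the stochastic heat equation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **57**, 778–799. Theorem numbering follows arXiv:1910.09271.

Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-ϕ Convergence: Normality Zones and Precise Deviations.* Cham: Springer.

Fryzlewicz, P. and Ombao, H. (2009). Consistent classification of nonstationary time series using stochastic wavelet representations. *Journal of the American Statistical Association*, **104**, 299–312.

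Gallager, R. (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, **11**, 3–18.

Huang, H., Ombao, H. and Stoffer, D. (2004). Discrimination and classification of nonstationary time series using the SLEX model. *Journal of the American Statistical Association*, **99**, 763–774.

Hwa, T. and Lässig, M. (1996). Similarity detection and localization. *Physical Review Letters*, **76**, 2591–2594.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, **4**, 369–405.

Jeong, R. and Pernice, F. (2026). The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, **11**, 286–295.

Kim, S. W. P. and Lamacraft, A. (2024). The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263.

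Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Communications in Mathematical Physics*, **294**, 471–503.

McBain, B. and Viterbo, E. (2026). Information rate decomposition for noisy nanopore channels with geometric duplication. arXiv:2606.06808.

Nakashima, M. (2019). Free energy of directed polymers in random environment in 1+1-dimension at high temperature. *Electronic Journal of Probability*, **24**.

Nason, G., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *Journal of the Royal Statistical Society, Series B*, **62**, 271–292.

Qian, C., Ding, X. and Li, L. (2025). Structural classification of locally stationary time series based on second-order characteristics. arXiv:2507.04237.

Sakiyama, K. and Taniguchi, M. (2004). Discriminant analysis for locally stationary processes. *Journal of Multivariate Analysis*, **90**, 282–300.

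Sakoe, H. and Chiba, S. (1978). Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, **26**, 43–49.
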